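# Robust Tensor Completion under an Unknown $*_L$-Transform: A Polynomial-Time Oracle Inequality and a Low-Degree Gap between Oblivious and Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for tensor completion via the $*_L$-SVD normally assume that the transform $L$ is known. We remove this assumption for an $n\times n\times K$ tensor, $K\le n$, observed through uniformly sampled, bounded, noisy entries. From $\tilde O(rnK+\sqrt r\,nK^{3/2})$ entries, a polynomial-time estimator is as accurate, up to any fixed additive error, as the best approximation of tubal rank $r$ under the best orthogonal transform. The tensor is arbitrary apart from its entry bound, and outliers fixed before sampling are tolerated. For $r\ge K$, this sample size is needed even when $L$ is known, up to logarithms. For $r<K$, it matches a lower bound that we prove for low-degree polynomial estimators facing such outliers. Outliers chosen after sampling cost more. For every integer $t\ge1$ and $n\ge(rK^{3/2})^{2t-1}$, low-degree estimators then need $\tilde\Omega(r^{t/(t+1)}nK^{3/2})$ entries, although $\tilde O(rnK)$ suffice with unlimited computation and $\tilde O(rnK^{3/2})$ suffice in polynomial time.

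**Keywords:** robust tensor completion; tensor SVD; transform learning; oracle inequality; low-degree polynomials

## 1. Introduction

Hyperspectral images, videos and other three-way data often become low-rank, slice by slice, after a suitable transform $L$ is applied along the third mode. The $*_L$-SVD [2] formalizes this structure. For a given $L$, recovery is well understood under missing entries [3,5], under outliers [4], and under missing entries, outliers and noise together [1]. An $n\times n\times K$ tensor of tubal rank $r$ requires about $rnK$ observations.

The choice of $L$ matters. In the experiments of Wang, Zhou and Zhao [1], the most accurate transform is usually one computed from the ground truth. They leave open how to find the best transform from partial and corrupted observations. Methods that learn $L$ exist [6,7], but we know of no published sample bound for them that applies to every tensor of low tubal rank. Ignoring the transform is expensive: the original slices can have rank $rK$, so completing them separately takes about $rnK^2$ observations.

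This paper determines how many entries are needed to compete efficiently with the best transform, with lower bounds in the low-degree model. The answer depends on when the outliers are chosen.

**Table 1.** Sample sizes with $L$ unknown, up to logarithmic factors, for $r,K\le n$.

| Outliers | Unlimited computation | Polynomial time | Low-degree lower bound |
|---|---|---|---|
| Fixed before sampling | $rnK$ | $rnK+\sqrt r\,nK^{3/2}$ | $rnK+\sqrt r\,nK^{3/2}$ |
| Chosen after sampling | $rnK$ | $rnK^{3/2}$ | $r^{t/(t+1)}nK^{3/2}$, if $n\ge(rK^{3/2})^{2t-1}$ |

The main result is the polynomial-time bound in the first row (Theorem 1). It requires no random model for the tensor, no condition number, and no identifiability of $L$. The second main result is the lower bound in the second row (Theorem 2(b)). Together they give evidence of a purely computational separation between the two kinds of outliers.

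Section 2 fixes notation, and Section 3 presents the model and the relaxation. Section 4 gives the algorithm and Section 5 the guarantees. Section 6 discusses earlier work, and Section 7 concludes. Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Notations

Tensors have size $d_1\times d_2\times K$. Put $n=d_1\vee d_2$ and $F^2=d_1d_2K$. **We assume $K\le n$ throughout.** For a tensor $\mathcal A$, we write:

- $\|\mathcal A\|_\Pi=\|\mathcal A\|_F/F$, with inner product $\langle\cdot,\cdot\rangle_\Pi$;
- $A_j=\mathcal A(:,j,:)\in\mathbb R^{d_1\times K}$ for the $j$-th lateral slice;
- $A_{(s)}$ for the mode-$s$ unfolding;
- $A[q]=\sum_cq_c\,\mathcal A(:,:,c)$ for $q\in\mathbb R^K$.

The spectral norm is $\|\cdot\|$, and $B_+$ is the positive part of a symmetric operator $B$. The letters $C,c$ denote positive absolute constants. The sample size satisfies $N\ge3$.

### 2.2. Tubal Rank under a Transform

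**Definition 1** ([2])**.** Let $L$ be orthogonal, with rows $q_1,\dots,q_K$. The $*_L$-tubal rank of $\mathcal T$ is $r_L(\mathcal T)=\max_k\operatorname{rank}T[q_k]$.

Let $\mathbf T_r$ be the set of tensors with $\|\mathcal T\|_\infty\le1$ and $r_L(\mathcal T)\le r$ for some orthogonal $L$.

## 3. Robust Tensor Completion with an Unknown Transform

### 3.1. The Observation Model

**Assumption 1.** The pairs $(e_i,y_i)$, $i\in[N]$, are i.i.d. The position $e_i$ is uniform on $[d_1]\times[d_2]\times[K]$, and $|y_i|\le a$.

The *mean tensor* is $\mathcal R(e)=\mathbb E[y_i\mid e_i=e]$. For clean observations it equals the signal $\mathcal T$. Gaussian noise and unbounded outliers will be handled by clipping.

**Definition 2.** We distinguish two kinds of outliers of level $\epsilon$.

I. *Oblivious outliers.* Probabilities $\epsilon(e)$ with average at most $\epsilon$, and distributions $\pi_e$, are fixed before sampling. They may depend on $\mathcal T$. Each response is independently replaced, with probability $\epsilon(e_i)$, by a draw from $\pi_{e_i}$.

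II. *Adaptive outliers.* An adversary inspects the sample and replaces at most $\epsilon N$ responses.

The first kind includes uniform sampling of $\mathcal T+\mathcal S$ for any fixed $\mathcal S$ with at most $\epsilon F^2$ nonzero entries. This is the protocol of the experiments in [1]. The theory in [1] assumes instead that every corrupted position is observed.

### 3.2. The Proposed Relaxation

If $r_L(\mathcal T)\le r$, then $T_jq_k$ belongs to the column space of $T[q_k]$ for all $j,k$. All lateral slices therefore lie in one subspace of dimension at most $rK$. Given a rough estimate $\tilde{\mathcal Y}$ of $\mathcal T$, this subspace is reflected in the large eigenvalues of the quadratic form

$$z\mapsto\sum_k\|\tilde Y[q_k]^\top zq_k\|_2^2,\qquad z\in\mathbb R^{d_1\times K}.$$

The form depends linearly on $\sum_k(q_k\otimes q_k)(q_k\otimes q_k)^\top$, and we replace that matrix by a variable $M\in\mathbb R^{K^2\times K^2}$. Define $G(z)\in\mathbb R^{K^2\times d_2}$ and a symmetric operator $B(M)$ by

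$$G(z)_{(b,c),l}=(\tilde Y_l^\top z)_{bc},\qquad\langle z,B(M)z\rangle=\operatorname{tr}\big(G(z)^\top MG(z)\big).$$

For a noise level $\nu$ specified below, consider the convex set

$$\mathbf M=\Big\{M\succeq\tfrac1{2K}I:\ \ \sum_cM_{(b,c),(b',c)}=\mathbb 1_{b=b'},\ \ \operatorname{tr}\big(B(M)-2\nu I\big)_+\le3F^2\Big\}.\tag{1}$$

The last constraint limits the noise absorbed when a slice is fitted along the large eigenvalues of $B(M)$. It does so whether or not $M$ comes from a transform. Two questions remain.

**Q1:** How can a useful $M\in\mathbf M$ be found from the observations?

**Q2:** How many observations does this take, and can fewer suffice?

## 4. Algorithm

We answer **Q1** by estimating the lateral slices one at a time. Each residual is measured on fresh observations and used to update $M$. Rescale so that $a=1$. For a large absolute constant $C_0$, set

$$v=\frac{8F^2}N,\qquad\nu=C_0vn\log N,\qquad\delta^2=\frac{\nu K(r+\sqrt{rK})\log N}{F^2},$$

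$$\beta=\frac{4\nu K}{\delta^2},\qquad\theta=\frac{\delta F^2}{rK},\qquad\eta=\frac1{15\nu\beta}.$$

Let $\psi$ clip the eigenvalues of a symmetric matrix to $[-1,1]$, and let

$$\mathrm{KL}(M\|M')=\operatorname{tr}(M\log M-M\log M'-M+M').$$

**Algorithm 1.** Completion with an unknown transform.

**Input:** The observations and the rank $r$.

1. Take four consecutive batches with independent Poisson$(N/8)$ sizes. For $s=1,\dots,4$, let $\mathcal Y^s(e)$ be $v$ times the sum of the responses at $e$ in batch $s$.
2. For $s=1,2$, let $P_s$ project onto the left singular vectors of $Y^1_{(s)}$ with singular value above $\sqrt\beta$. For any tensor write $\tilde{\mathcal A}=\mathcal A\times_1(I-P_1)\times_2(I-P_2)$. Put $\tilde{\mathcal Y}=\widetilde{\mathcal Y^1}$, $\mathcal X^0=\mathcal Y^1-\tilde{\mathcal Y}$ and $M_1=I/K$.
3. For $j=1,\dots,d_2$, put $B_j^+=(B(M_j)-2\nu I)_+$ and compute

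$$X_j=\operatorname*{argmin}_{\|x-Y_j^2\|^2\le\nu}\ \|x-X_j^0\|_F^2+\theta^{-1}\big\langle x-Y_j^2,\,B_j^+(x-Y_j^2)\big\rangle,\tag{2}$$

$$H_j=\text{the symmetric part of }\ G(Y_j^3-X_j)\,G(Y_j^4-X_j)^\top,$$

$$M_{j+1}=\operatorname*{argmin}_{M\in\mathbf M}\ \mathrm{KL}\big(M\,\big\|\exp(\log M_j+\psi(\eta H_j))\big).\tag{3}$$

**Output:** The tensor $\hat{\mathcal R}$ with lateral slices $X_j$, clipped entrywise to $[-1,1]$. Output zero instead if $\delta>1/8$, if the batches need more than $N$ observations, or if $M_1\notin\mathbf M$.

**Complexity Analysis:** There are $2d_2$ convex programs, each with at most $nK\vee K^4$ variables and an efficient separation oracle. Since $I/(2K)\preceq M\preceq KI$ on $\mathbf M$, the objectives are smooth and strongly convex with polynomially bounded constants. On the event used in the analysis, $I/K$ is strictly feasible with an inverse-polynomial margin (Lemma A3). We analyze exact solutions. Solving to accuracy $N^{-C}$ takes time polynomial in $n$ and $N$, and adds negligible terms to the two optimality inequalities that we use, (A1) and (A4).

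## 5. Statistical Performance

We now answer **Q2**. Put

$$N_0=rnK+\sqrt r\,nK^{3/2}.$$

### 5.1. Upper Bounds on the Estimation Error

**Theorem 1** (Oracle inequality over all transforms)**.** *Let $K\le n$ and $r\ge1$. Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb E\|\hat{\mathcal R}-\mathcal R\|_\Pi^2\le\min_{L\text{ orthogonal}}\ \min_{r_L(\mathcal T)\le r}\|\mathcal T-\mathcal R\|_\Pi^2+Ca^2\log N\sqrt{\frac{N_0}N}.$$

**Corollary 1** (Robust completion)**.** *Let $\mathcal T/a\in\mathbf T_r$. Suppose the clean responses have mean $\mathcal T(e_i)$, and either have $\mathcal N(0,\sigma^2)$ noise or lie in $[-a,a]$ (then put $\sigma=0$). Suppose there are oblivious outliers of level $\epsilon$, of any magnitude. After the responses are clipped at $\bar a=a+2\sigma\sqrt{\log N}$,*

$$\mathbb E\|\hat{\mathcal R}-\mathcal T\|_\Pi^2\le C\bar a^2\Big(\epsilon+\log N\sqrt{N_0/N}\Big).$$

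**Proof.** The mean tensor of the clipped responses satisfies $|\mathcal R(e)-\mathcal T(e)|\le2\bar a\epsilon(e)+\sigma/N$. Hence $\|\mathcal R-\mathcal T\|_\Pi^2\le8\bar a^2\epsilon+2\sigma^2/N^2$. Apply Theorem 1 and the triangle inequality. □

**Remark 1** (The transform is free when $r\ge K$)**.** In this case $N_0\le2rnK$, and that order is necessary even if $L=I$ is known. Indeed, for $d_1=d_2=n\ge r$, fill each frontal slice with $r$ random sign columns, each repeated $\lfloor n/r\rfloor$ times. If $N\le rnK/2$, half of the signs are unseen, and every estimator has error at least $1/4$.

**Remark 2** (Average rank)**.** The proof uses the rank bound only through $\sum_k\operatorname{rank}T[q_k]\le rK$. Theorem 1 therefore also holds for average rank $r$.

For comparison, we record what standard techniques give for adaptive outliers. Part (b) adapts the spectral certificate of Barak and Moitra [8].

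**Proposition 1.** *Let the clean data satisfy Assumption 1 with $a=1$ and mean $\mathcal T\in\mathbf T_r$. Under adaptive outliers of known level $\epsilon$, the following bounds on $\mathbb E\|\hat{\mathcal T}-\mathcal T\|_\Pi^2$ are attainable:*

*(a) $C\big(\epsilon+\sqrt{rnK\log N/N}\big)$, with unlimited computation;*

*(b) $C\big(\epsilon+\log N\sqrt{rnK^{3/2}/N}\big)$, in polynomial time.*

### 5.2. Lower Bounds for Low-Degree Estimators

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_N$. The coefficients may be arbitrary functions of the positions. Failure at polylogarithmic degree is a standard form of evidence for computational hardness [14].

**Theorem 2** (Low-degree lower bounds)**.** *Let $d_1=d_2=n$, $1\le r\le n$, $K\le n$, $D\ge1$ and $\sqrt{2/K}\le\epsilon\le1$. Let all responses be $\pm1$, the clean ones having mean $\mathcal T(e_i)$. In each case below, every estimator $f$ of degree $D$ has*

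$$\sup\ \mathbb E\|f-\mathcal T\|_\Pi^2\ge\frac c{(D\log n)^2},$$

*where the supremum is over $\mathcal T\in\mathbf T_r$ and outliers of level $\epsilon$.*

*(a) The outliers are oblivious, and $N\le c\,\epsilon^2D^{-12}\sqrt r\,nK^{3/2}$.*

*(b) The outliers are adaptive, and for some integer $t\ge1$,*

$$N\le c\,\epsilon^2D^{-12}\,n\min\big\{r^{t/(t+1)}K^{3/2},\ n^{1/(2t-1)}\big\}.$$

**Remark 3** (Sharpness of $N_0$)**.** Take $D$ and $1/\epsilon$ polylogarithmic in $n$, with $\epsilon\ll(D\log n)^{-2}$. Corollary 1 then beats the error in Theorem 2 from $\tilde O(N_0)$ entries. By part (a) and Remark 1, estimators of degree $D$ need $\tilde\Omega(N_0)$ entries to do so. If $K<2/\epsilon^2$, Remark 1 alone gives this.

**Remark 4** (The cost of adaptivity)**.** Let $r=K=n^\alpha$. With oblivious outliers, $\tilde O(nK^2)$ entries suffice in polynomial time. With adaptive outliers, the same number suffices statistically. Yet low-degree estimators need $\tilde\Omega(nK^{13/6})$ entries when $\alpha\le2/13$. As $\alpha\to0$, this exponent of $K$ tends to $5/2$, the exponent in Proposition 1(b). The adversary merely replaces a few responses by fair coins, and selects them from the positions alone. The estimator may thus know which responses are corrupted.

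## 6. Connections and Differences with Previous Works

(1) *Completion via the $*_L$-SVD.* The guarantees in [1,3–5] concern a given transform. The methods in [6,7] optimize the transform together with the tensor. Algorithm 1 instead works in the convex set (1), so it does not depend on the best transform being unique or stable.

(2) *Sum-of-squares completion.* Relaxing products of unknown vectors to a semidefinite variable is familiar from [8–10]. For a cubical tensor with $R$ incoherent orthogonal components, Potechin and Steurer [9] obtain exact recovery from $\tilde O(Rn^{3/2})$ entries. Foster and Risteski [10] prove oracle inequalities for low CP rank. For $K=n$, our tensors are sums of up to $R=rn$ rank-one terms, and $N_0\asymp\sqrt r\,n^{5/2}$ is smaller than $Rn^{3/2}$ by a factor $\sqrt r$. Our guarantee is approximate.

(3) *Online learning.* Update (3) is the matrix exponentiated gradient method [11], used with convex constraints for matrix prediction in [12]. Truncating eigenvalues so that second moments suffice follows [13]. The new ingredients are the constraint in (1) and the use of lateral slices as rounds, with unbiased gains $H_j$.

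(4) *Lower bounds and contamination.* Low-degree bounds for estimation, and their proof through Jensen's inequality and cumulants, are due to Schramm and Wein [14]. Deleting short cycles goes back to Erdős [15]. Oblivious and adaptive adversaries are equivalent for statistical query algorithms [16], and differ information-theoretically in mean testing [17]. In Table 1, their statistical costs agree and the gap concerns computation.

## 7. Conclusions

For $K\le n$, bounded responses and oblivious outliers, one can compete with the best orthogonal transform in polynomial time from $\tilde O(rnK+\sqrt r\,nK^{3/2})$ entries. Low-degree estimators cannot use substantially fewer. They need polynomially more against adaptive outliers when $r$ and $K$ are small powers of $n$.

The results have three limitations.

(1) Algorithm 1 returns a tensor and no transform. Its running time is a large polynomial, and we report no experiments.

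(2) Its excess error decays as $N^{-1/2}$, whereas the bound in [1] for known $L$ decays as $N^{-1}$. Our sharpness claims concern sample size at fixed or inverse-polylogarithmic accuracy.

(3) Theorem 2 concerns low-degree estimators and binary responses. It does not prove hardness for all efficient algorithms, and we do not claim that Algorithm 1 has low degree. The exact adaptive threshold for general $r$ and $K$ remains open.

## Appendix A. Proof of Theoretical Results

### Appendix A.1. Additional Notations and Preliminaries

In Appendices A.1–A.3 we take $a=1$. The batches exceed $N$ observations with probability at most $e^{-cN}$. Since the output is clipped, we may treat the supply of observations as unlimited.

Put $\mathcal W^s=\mathcal Y^s-\mathcal R$. By Poissonization, all entries of these four tensors are independent and centered, with variance at most $v$.

We use the matrix Bernstein inequality [18]. For independent centered $m_1\times m_2$ matrices $Z_i$ with $\|Z_i\|\le b$ and $\|\sum\mathbb EZ_iZ_i^\top\|\vee\|\sum\mathbb EZ_i^\top Z_i\|\le s^2$,

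$$\mathbb P\Big(\big\|\textstyle\sum Z_i\big\|\ge x\Big)\le(m_1+m_2)\exp\Big(-\frac{x^2/2}{s^2+bx/3}\Big).$$

It extends to centered Poisson sums by binomial approximation.

**Lemma A1.** *Let $N\ge nK\log N$, let $q$ be a fixed unit vector, and let $\mathcal W=\mathcal W^s$. Each of the bounds*

$$\|W[q]\|^2\le\nu,\qquad\|W_j\|^2\le\nu,\qquad\|W_{(1)}\|^2\le\nu K,\qquad\|W_{(2)}\|^2\le\nu K$$

*fails with probability at most $N^{-c_0}$, where $c_0$ is arbitrarily large if $C_0$ is.*

**Proof.** One observation contributes a matrix of norm at most $v$. The variance parameter is at most $vn$ in the first two cases, using $K\le n$ for the second. It is at most $vnK$ in the others. Since $v\log N\le8n$, Bernstein's inequality gives the claims. □

### Appendix A.2. The Proof of Theorem 1

Note that $\delta^2=8C_0N_0\log^2N/N$. If $\delta>1/8$, the zero output suffices. Assume therefore that $\delta\le1/8$, so that Lemma A1 applies and $2K\le N$.

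Fix a minimizing pair $(L,\mathcal T)$, and put $\Delta=\|\mathcal R-\mathcal T\|_F\le F$. Let $\mathsf E$ be the event that the bounds of Lemma A1 hold for all $W^1[q_k]$, for $W^1_{(1)}$ and $W^1_{(2)}$, and for all $W_j^2$. It depends only on the first two batches, and $\mathbb P(\mathsf E^c)\le1/N$. Write $\bar{\mathbb E}[\cdot]=\mathbb E[\mathbb 1_{\mathsf E}\,\cdot]$.

Let $\mathcal E$ be the residual tensor, with slices $E_j=R_j-X_j$. On $\mathsf E$, the constraint in (2) gives $\|E_j\|^2\le4\nu$. Define

$$M^\circ=\frac12\sum_k(q_k\otimes q_k)(q_k\otimes q_k)^\top+\frac I{2K},$$

$$\Gamma^\circ=\sum_j\langle E_j,B(M^\circ)E_j\rangle,\qquad\Gamma^+=\sum_j\langle E_j,B_j^+E_j\rangle.$$

#### Appendix A.2.1. Main Argument

**Step 1: The learned forms are small on the residual.** On $\mathsf E$, the slice $R_j$ is feasible in (2). First-order optimality gives

$$\langle X_j-X_j^0,E_j\rangle+\theta^{-1}\langle X_j-Y_j^2,B_j^+E_j\rangle\ge0.\tag{A1}$$

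Substitute $X_j=R_j-E_j$ and $X_j-Y_j^2=-E_j-W_j^2$. Apply the arithmetic–geometric mean inequality to the cross term, and sum over $j$:

$$\|\mathcal E\|_F^2+\frac{\Gamma^+}{2\theta}\le\langle\mathcal R-\mathcal X^0,\mathcal E\rangle+\frac\Xi{2\theta},\qquad\Xi=\sum_j\langle W_j^2,B_j^+W_j^2\rangle.\tag{A2}$$

The operator $B_j^+$ depends only on the first batch and on earlier slices of the other batches. It is therefore independent of $W_j^2$, and its trace is at most $3F^2$ by (1). Hence $\bar{\mathbb E}\,\Xi\le3vd_2F^2\le3\nu F^2$.

**Step 2: The true form controls the error.** Lemma A2 gives

$$\langle\mathcal R-\mathcal X^0,\mathcal E\rangle\le\langle\tilde{\mathcal R},\mathcal E\rangle+\sqrt2\,\delta F\|\mathcal E\|_F.$$

Let $V_k$ project onto the row space of $\tilde T[q_k]$, so that $\sum_k\operatorname{rank}V_k\le rK$. Since $\tilde T[q_k](I-V_k)=0$,

$$\begin{aligned}\langle\tilde{\mathcal R},\mathcal E\rangle&=\sum_k\operatorname{tr}\big(V_k\tilde R[q_k]^\top E[q_k]\big)+\sum_k\big\langle(\tilde R[q_k]-\tilde T[q_k])(I-V_k),E[q_k]\big\rangle\\&\le\sqrt{rK}\Big(\sum_k\|\tilde R[q_k]^\top E[q_k]\|_F^2\Big)^{1/2}+\Delta\|\mathcal E\|_F.\end{aligned}$$

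The $j$-th column of $E[q_k]$ is $E_jq_k$, so $\sum_k\|\tilde Y[q_k]^\top E[q_k]\|_F^2\le2\Gamma^\circ$. Also $\|\tilde Y[q_k]-\tilde R[q_k]\|^2\le\nu$. The sum in parentheses is thus at most $4\Gamma^\circ+2\nu\|\mathcal E\|_F^2$. Using $\sqrt{xy}\le4\theta x+y/(16\theta)$, we get

$$\langle\mathcal R-\mathcal X^0,\mathcal E\rangle\le(\Delta+\sqrt2\,\delta F)\|\mathcal E\|_F+4\theta rK+\frac{\Gamma^\circ}{4\theta}+\frac\nu{8\theta}\|\mathcal E\|_F^2.\tag{A3}$$

**Step 3: Comparison of the two forms.** Let $u^2=\bar{\mathbb E}\|\mathcal E\|_F^2$. Lemma A5 states that

$$\bar{\mathbb E}\,\Gamma^\circ\le2\bar{\mathbb E}\,\Gamma^++4\nu u^2+24\nu\beta K\log(2K).$$

When this is combined with (A2) and (A3), the terms in $\Gamma^+$ cancel. The parameters satisfy

$$\theta rK=\delta F^2,\qquad\frac\nu\theta\le\delta,\qquad\frac{\nu\beta K\log(2K)}\theta=\frac{4\nu^2rK^3\log(2K)}{\delta^3F^2}\le4\delta F^2.$$

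Therefore

$$u^2\le(\Delta+\sqrt2\,\delta F)u+2\delta u^2+30\delta F^2.$$

This implies $(1-4\delta)u^2\le(\Delta+\sqrt2\,\delta F)^2+60\delta F^2$, and hence $u^2\le\Delta^2+C\delta F^2$. Clipping does not increase the error, and $\mathsf E^c$ contributes at most $4F^2/N$. Dividing by $F^2$ proves the theorem. □

#### Appendix A.2.2. Lemmas for the Proof of Theorem 1

**Lemma A2.** *We have $\|\tilde Y_{(1)}\|^2\vee\|\tilde Y_{(2)}\|^2\le\beta$. On $\mathsf E$, $\|\mathcal R-\mathcal X^0-\tilde{\mathcal R}\|_F^2\le2\delta^2F^2$.*

**Proof.** The first claim follows from the definition of $P_1$ and $P_2$. By Weyl's inequality, $\operatorname{rank}P_s$ is at most the number of singular values of $R_{(s)}$ above $\sqrt\beta-\sqrt{\nu K}\ge\sqrt{\nu K}/\delta$. Thus $\operatorname{rank}P_s\le\delta^2F^2/(\nu K)$. Finally, $\mathcal R-\mathcal X^0-\tilde{\mathcal R}=\widetilde{\mathcal W^1}-\mathcal W^1$ has squared norm at most $\sum_{s\le2}\|P_sW^1_{(s)}\|_F^2\le2\delta^2F^2$. □

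**Lemma A3.** *On $\mathsf E$, both $I/K$ and $M^\circ$ belong to $\mathbf M$. They satisfy its last constraint with $2F^2$ in place of $3F^2$.*

**Proof.** Both dominate $I/(2K)$ and have the form $M=\sum_{k,k'}p_{kk'}(q_k\otimes q_{k'})(q_k\otimes q_{k'})^\top$ with $p$ doubly stochastic. This gives the linear constraint. Moreover,

$$\langle z,B(M)z\rangle=\sum_{k,k'}p_{kk'}\|\tilde Y[q_k]^\top zq_{k'}\|_2^2\le2\nu\|z\|_F^2+2\sum_{k,k'}p_{kk'}\|\tilde R[q_k]^\top zq_{k'}\|_2^2.$$

The last term is a positive semidefinite form of trace $2\|\tilde{\mathcal R}\|_F^2\le2F^2$. The claim follows because $\operatorname{tr}(\cdot)_+$ is monotone. □

Let $\mathbb E_j$ denote expectation given the first two batches and the first $j-1$ slices of the other two. These data determine $M_j$ and $E_j$.

**Lemma A4.** *On $\mathsf E$, for every $M\in\mathbf M$,*

$$\langle M,\mathbb E_jH_j\rangle=\langle E_j,B(M)E_j\rangle,$$

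$$\langle M,\mathbb E_jH_j^2\rangle\le5v\nu K\beta^2+5\nu\beta\,\langle E_j,B(M)E_j\rangle.$$

**Proof.** Put $G=G(E_j)$, $G'=G+G(W_j^3)$ and $G''=G+G(W_j^4)$. The last two are conditionally i.i.d. with mean $G$, which proves the identity.

The symmetric part $H$ of a matrix $A$ satisfies $H^2\preceq(AA^\top+A^\top A)/2$. Hence

$$\langle M,\mathbb E_jH_j^2\rangle\le\big\langle\mathbb E_jG'^\top MG',\ \mathbb E_jG''^\top G''\big\rangle.$$

For a unit vector $x\in\mathbb R^{d_2}$, let $U=\sum_lx_l\tilde Y_l$. Then $\|U\|_F^2\le\beta$ by Lemma A2, and $G(z)x=\operatorname{vec}(U^\top z)$. The covariance of $G(W_j^3)x$ is at most $v\,U^\top U\otimes I$. The linear constraint in (1) gives $\langle M,U^\top U\otimes I\rangle=\|U\|_F^2$. Consequently,

$$\mathbb E_jG'^\top MG'\preceq v\beta I+G^\top MG,\qquad\mathbb E_jG''^\top G''\preceq vK\beta I+G^\top G.$$

The same representation gives $\|G\|^2\le\beta\|E_j\|^2\le4\nu\beta$. Since $\sum_l\tilde Y_l\tilde Y_l^\top=\tilde Y_{(1)}\tilde Y_{(1)}^\top$, we also have $\|G\|_F^2\le\beta\|E_j\|_F^2\le4\nu K\beta$. The inner product is therefore at most

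$$v^2d_2K\beta^2+4v\nu K\beta^2+(vK\beta+4\nu\beta)\operatorname{tr}(G^\top MG).$$

Use $vd_2\le\nu$ and $vK\le\nu$ to conclude. □

**Lemma A5.** $\bar{\mathbb E}\,\Gamma^\circ\le2\bar{\mathbb E}\,\Gamma^++4\nu u^2+24\nu\beta K\log(2K)$.

**Proof.** Work on $\mathsf E$, and put $\Psi_j=\psi(\eta H_j)$. Since $M^\circ\in\mathbf M$, the Pythagorean inequality for the Bregman projection (3) and the Golden–Thompson inequality give

$$\mathrm{KL}(M^\circ\|M_{j+1})\le\mathrm{KL}(M^\circ\|M_j)-\langle M^\circ,\Psi_j\rangle+\langle M_j,e^{\Psi_j}-I\rangle.\tag{A4}$$

For every real $x$, we have $\psi(x)\ge x-x^2$ and $e^{\psi(x)}\le1+x+x^2$. Also $\mathrm{KL}(M^\circ\|M_1)\le K\log K$, because $M^\circ\preceq I$ and both matrices have trace $K$. Summing (A4) yields

$$\sum_j\langle M^\circ,H_j-\eta H_j^2\rangle\le\frac{K\log K}\eta+\sum_j\langle M_j,H_j+\eta H_j^2\rangle.$$

Put $\Gamma=\sum_j\langle E_j,B(M_j)E_j\rangle$. By Lemma A4, $5\eta\nu\beta=1/3$ and $vd_2\le\nu$,

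$$\tfrac23\bar{\mathbb E}\,\Gamma^\circ\le\tfrac43\bar{\mathbb E}\,\Gamma+15\nu\beta K\log K+\tfrac23\nu\beta K.$$

Finally, $B(M_j)\preceq B_j^++2\nu I$ gives $\Gamma\le\Gamma^++2\nu\|\mathcal E\|_F^2$. □

### Appendix A.3. Proof of Proposition 1

Clip all responses and estimates to $[-1,1]$. Both bounds are then trivial unless $N\ge nK\log N$, which we assume.

**(a)** The class $\mathbf T_r$ is parametrized by $L$ and the factors of the matrices $T[q_k]$. There are at most $3rnK$ parameters, with polynomially bounded range and Lipschitz constant. So the class has a $1/N$-net in $\|\cdot\|_\infty$ of logarithmic size $CrnK\log N$.

By Hoeffding's inequality, the expected uniform deviation of the clean empirical squared loss is at most $C\sqrt{rnK\log N/N}$. The outliers change this loss by at most $4\epsilon$. The excess population loss of $\mathcal T'$ is $\|\mathcal T'-\mathcal T\|_\Pi^2$, so least squares over $\mathbf T_r$ attains the bound.

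**(b)** Define

$$\|\mathcal Z\|_\diamond^2=\max_S\sum_j\langle Z_j,SZ_j\rangle,$$

where $S$ ranges over positive semidefinite operators on $\mathbb R^{d_1}\otimes\mathbb R^K$ with trace one and positive semidefinite partial transpose. This norm is computed by a semidefinite program. Taking $S=xx^\top\otimes qq^\top$ shows that $\|Z[q]\|\le\|\mathcal Z\|_\diamond$ for unit $q$. Therefore $|\langle\mathcal T,\mathcal Z\rangle|\le\sqrt{rK}\,F\|\mathcal Z\|_\diamond$.

Let $\mathcal W=\mathcal W^1$ be formed from the clean responses. Partial transposition gives $\|\mathcal W\|_\diamond^2\le\|\sum_jA_j\|$, where $A_j(z)=W_jz^\top W_j$. These symmetric operators are independent. They satisfy $\|A_j\|\le\|W_j\|^2$ and $A_j^2(z)=W_jW_j^\top zW_j^\top W_j$. The mean $\mathbb EA_j$ is diagonal with entries in $[0,v]$.

Truncate $A_j$ to the event $\|W_j\|^2\le\nu$. By Lemma A1 and the Cauchy–Schwarz inequality, the truncated operator has mean of norm at most $2v$. Its second moment has norm at most $\nu\|\mathbb EW_jW_j^\top\|\le\nu vK$. Bernstein's inequality now gives, with probability at least $1-1/N$,

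$$\|\mathcal W\|_\diamond^2\le\omega^2:=C\nu\sqrt K\log N.$$

Let $\mathcal Y(y')$ be the first batch tensor built from responses $y'$. Minimize $\|\mathcal X\|_F$ over $(\mathcal X,y')$ subject to $\|y'-y\|_1\le2\epsilon N$ and $\|\mathcal Y(y')-\mathcal X\|_\diamond\le\omega$. The signal and the clean responses are feasible, so the solution satisfies

$$\|\mathcal T-\mathcal X\|_F^2\le\langle\mathcal T,\mathcal T-\mathcal X\rangle\le2\sqrt{rK}\,F\omega+4\epsilon Nv.$$

Divide by $F^2$. □

### Appendix A.4. Proof of Theorem 2

We may assume that $f$ is multilinear and that its worst-case error is at most $1$. Then $\mathbb E\|f\|_\Pi^2\le4$ on every admissible instance. The hypotheses imply $N\le n^3$ and $D\le n$. Put

$$\ell=C_1D\log n,\qquad\tau=\frac1{8\ell},\qquad h=\lfloor\epsilon^2K/2\rfloor,\qquad J=K-h,$$

where $C_1$ is large. Note that $J\ge K/2$ and $\epsilon^2K/2\le h+1\le\epsilon^2K$.

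**Step 1: The prior.** Let $q_1,\dots,q_K$ be a Haar-distributed orthonormal basis. Let $A_b=r^{-1/2}U_bV_b^\top$, where $U_b,V_b$ are uniform $n\times r$ sign matrices. Let $G_b$ be standard Gaussian $n\times n$ matrices. All these objects are independent. Define

$$\mathcal T=\tau\sum_{b\le J}A_b\otimes q_b,\qquad\mathcal T^1=\tau A_1\otimes q_1,\qquad\mathcal T^0=\mathcal T-\mathcal T^1.$$

Then $\mathbb E\|\mathcal T\|_\Pi^2\ge\tau^2/2$. In case (a), put

$$\mathcal Z=\tau\sum_{b>J}G_b\otimes q_b,\qquad\mathcal Z^0=\mathcal Z+\tau G_1\otimes q_1.$$

In case (b), put $\mathcal Z=\mathcal Z^0=0$.

Call a pair $(\mathcal T,\mathcal Z)$ *good* if $\|\mathcal T\|_\infty\le1/4$ and $\|\mathcal Z\|_\infty\le\epsilon/4$. Given the $q_b$ and $U_b$, an entry of $\mathcal T$ or $\mathcal T^0$ is a Rademacher sum of variance at most $\tau^2$. A coordinate of $q_b$ exceeds $\sqrt{2\ell/K}$ in modulus with probability at most $2e^{-\ell}$. If none does, the Gaussian entries of $\mathcal Z$ and $\mathcal Z^0$ have conditional variance at most $2\tau^2\ell\epsilon^2$. Hence $(\mathcal T,\mathcal Z)$ and $(\mathcal T^0,\mathcal Z^0)$ are both good except with probability $Cn^3e^{-\ell}$.

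**Step 2: The outliers.** In case (a), for a good pair, replace each response with probability $\epsilon$ by a sign of mean $\mathcal T(e_i)+\mathcal Z(e_i)/\epsilon$. The mean tensor becomes $\mathcal T+\mathcal Z$. In this case call every observation *kept*, and let $\mathsf A$ be the sure event.

In case (b), regard an observation at $(i,j,k)$ as an edge $ij$ of a bipartite multigraph. Call it *kept* if it lies on no cycle of length at most $2t$, counting double edges as cycles. A given observation is not kept with probability at most

$$\sum_{s=1}^t\frac{(N/n)^{2s-1}}n\le\sum_{s\ge1}(c\epsilon^2)^{2s-1}\le\frac\epsilon2.$$

So the event $\mathsf A$ that at most $\epsilon N$ observations are not kept has probability at least $1/2$. On $\mathsf A$, the adversary replaces those responses by fair signs. Otherwise it does nothing.

Replace $f$ by $f\mathbb 1_{\mathsf A}$, which preserves its degree and its second-moment bound. Let $\mathfrak X(\mathcal A)_i=\mathcal A(e_i)$ if observation $i$ is kept, and $0$ otherwise. In both cases, given the positions and a good pair, the mean of $f$ is $f(\mathfrak X(\mathcal T+\mathcal Z))$ by multilinearity.

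Pairs that are not good are negligible below. To see this, write $f(x)=\sum_{|S|\le D}f_Sx^S$. The zero signal gives $\mathbb E\sum_S\|f_S\|_\Pi^2\le4$, and

$$\|f(x)\|_\Pi^2\le(N+1)^D(1\vee\|x\|_\infty)^{2D}\sum_S\|f_S\|_\Pi^2.$$

The tensors of Step 1 are independent of the positions, and their Frobenius norms have $j$-th moments at most $n^{Cj}$ for $j\le4D+4$. By the Cauchy–Schwarz inequality, such pairs contribute at most $n^{CD}e^{-\ell/2}\le\tau^2/100$ to each expectation in which we add or drop them.

Expanding the squared error on $\mathsf A$, and using exchangeability of the $J$ components, we find that the worst-case error is at least

$$\frac{\tau^2}5-2K|\Lambda|,\qquad\Lambda=\mathbb E\big\langle f(\mathfrak X(\mathcal T+\mathcal Z)),\mathcal T^1\big\rangle_\Pi.\tag{A5}$$

**Step 3: Isolating one component.** Condition on the positions and on $(A_b,q_b)_{2\le b\le J}$. Then $q_1$ is uniform on the unit sphere of a subspace of dimension $h+1$. In case (a), the tubes of $\mathcal Z^0$ are isotropic Gaussian in this subspace. So in both cases $\mathcal Z^0$ is conditionally independent of $(A_1,q_1)$. Define

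$$\phi(z)=\mathbb E_{\mathcal Z^0}f\big(\mathfrak X(\mathcal T^0+\mathcal Z^0)+z/2\big)=\sum_{|S|\le D}\phi_Sz^S.$$

Suppose $x\in[-\frac12,\frac12]^N$ and $z$ is a uniform sign vector. Signs drawn independently with means $x+z/2$ are, unconditionally, independent with means $x$. Apply this to the instance $(\mathcal T^0,\mathcal Z^0)$. Parseval's identity and Jensen's inequality give

$$\mathbb E\sum_S\|\phi_S\|_\Pi^2\le5.\tag{A6}$$

In case (b), put $\check A=A_1$. In case (a), put $\check A=A_1+\mathrm iG'$, with $G'$ an independent copy of $G_1$. Every polynomial $P$ satisfies $\mathbb EP(x+G_1+\mathrm iG')=P(x)$. Thus, in both cases,

$$\mathbb E_{\mathcal Z}f(\mathfrak X(\mathcal T+\mathcal Z))=\mathbb E_{G'}\phi\big(2\tau\,\mathfrak X(\check A\otimes q_1)\big).$$

Write $e_l=(i_l,j_l,k_l)$, and let $e_0$ be an additional independent uniform position. Define

$$\mu_s=\mathbb E_{A_1,G'}\Big[A_1(i_0,j_0)\prod_{l=1}^s\check A(i_l,j_l)\Big],\qquad\chi_s=\mathbb E_{q_1}\prod_{l=0}^sq_1(k_l).$$

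Both are real, and $\mu_0=0$. Let $I_s=1$ in case (a). In case (b), let $I_s$ indicate that edges $1,\dots,s$ contain no cycle of length at most $2t$, which holds whenever they are all kept. By (A6) and the Cauchy–Schwarz inequality,

$$\Lambda^2\le5\sum_{s=1}^D(4N)^s\tau^{2s+2}\,\mathbb E[I_s\mu_s^2]\;\mathbb E\chi_s^2.\tag{A7}$$

**Step 4: Counting.** Put $m=s+1$. If $q_1'$ is a conditionally independent copy of $q_1$, then

$$\mathbb E\chi_s^2=K^{-m}\,\mathbb E\langle q_1,q_1'\rangle^m\le K^{-m}\Big(\frac{2m}{\epsilon^2K}\Big)^{m/2}.$$

Expand $\mu_s$ as a sum, over partitions of $\{0,\dots,s\}$, of products of joint cumulants. The matrix $A_1$ is a normalized sum of $r$ independent rank-one sign matrices. Its cumulant on a block of size $b$ thus has modulus at most $b^br^{1-b/2}$. By sign symmetry, this cumulant vanishes unless the edges of the block have even degree at every vertex. In particular, $b$ must be even.

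Every contributing block that avoids $0$ has size at least $g$, defined as follows.

- In case (a), $g=4$. The term $\mathrm iG'$ affects only blocks of size two that avoid $0$, and it cancels their cumulants.
- In case (b), $g=2t+2$ when $I_s=1$, because a nonempty graph with even degrees contains a cycle.

The block containing $0$ has size at least two. So a contributing partition has at most $1+(s-1)/g$ blocks, and

$$I_s|\mu_s|\le m^{2m}\,r^{-(s-1)(1/2-1/g)}.$$

Moreover, $\mu_s\ne0$ requires that the $m$ row indices can be matched in equal pairs, and likewise the $m$ column indices. This has probability at most $(m/n)^m$.

Insert these bounds in (A7), and put $\kappa=6(D+1)^6$. Since $\tau\le1$,

$$K^2\Lambda^2\le5\tau^4\,\frac{\kappa^2N}{\epsilon^2n^2K}\sum_{s\ge1}\Big(\frac{\kappa N}{\epsilon\,r^{1-2/g}\,nK^{3/2}}\Big)^{s-1}.$$

Here $1-2/g$ equals $1/2$ in case (a) and $t/(t+1)$ in case (b). For small $c$, the hypothesis on $N$ makes the ratio of the series at most $1/2$. In both cases it also implies $N\le c\epsilon^2D^{-12}n^2K$. Hence $K|\Lambda|\le\tau^2/20$.

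By (A5), the worst-case error is at least $\tau^2/10\ge c/(D\log n)^2$. □
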